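# The Length and the Complexity of Escape Paths for Quadratic Forms over a Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadratic form with coefficients in $[0,1]$ is to be maximized over the standard simplex in $\mathbb R^n$. We study paths which lead from an inefficient local solution to a better point while losing as little as possible in the objective. For every sufficiently small $\varepsilon$ and every $n$ above a constant multiple of $1/\varepsilon$, two worst-case quantities are shown to be $(\varepsilon n)^{\Theta(1/\varepsilon)}$. One is the number of line segments needed by an escape whose loss is within $\varepsilon$ of the least possible. The other is the number of local solutions separated by valleys deeper than $\varepsilon$.

Computing the height of the best path between two points to within $\varepsilon$ takes $\Theta(\varepsilon^{-1}\log \varepsilon n)$ bits of memory, apart from a term logarithmic in the input length. The lower bound here is unconditional and holds for infinitely many instances. The corresponding time bound has an exponent of optimal order under the Exponential Time Hypothesis. All lower bounds hold for the clique formulation of unweighted graphs. They rest on a reduction of linear size from space-bounded computation to approximate clique reconfiguration.

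**Key words:** Indefinite quadratic programming, escape path, maximum clique, reconfiguration, space complexity.

## 1. Introduction

We are concerned with the problem

$$f(x)=x'Ax\to\max!\quad\text{subject to } x\in\Delta^n=\{x\in\mathbb R^n_+ : e'x=1\},\tag{1.1}$$

for a symmetric matrix $A$. The all-ones vector is $e$, the unit vectors are $e_i$, and the zero vector is $o$. After adding a multiple of $ee'$ and rescaling, all entries of $A$ lie in $[0,1]$, and we assume this throughout.

The *height* of a continuous path in $\Delta^n$ is the minimum of $f$ on it. Let $h(x,y)$ be the supremum of the heights of paths from $x$ to $y$. An *escape* from $x$ is a path from $x$ to a point of larger objective value, and its *loss* is $f(x)$ minus its height. Two points are *$\varepsilon$-separated* if

$$h(x,y)<\min\{f(x),f(y)\}-\varepsilon .$$

Bomze [6] proposed to leave an inefficient local solution of (1.1) by using what is known at that solution, instead of starting afresh. This raises the question of how much of the value already attained must be given up, and how long the way becomes if one refuses to give up more. The least loss is also the quantity which, in discrete search spaces, governs simulated annealing [15].

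We answer the question up to constant factors in the exponent. For $\varepsilon\le\varepsilon_0$ and $n\ge C_0/\varepsilon$, with absolute constants $\varepsilon_0$ and $C_0$, the worst cases are as follows (Theorems 2, 10 and 11).

| Quantity | Order | Lower bound |
|---|---|---|
| Segments in an escape with loss within $\varepsilon$ of the least | $(\varepsilon n)^{\Theta(1/\varepsilon)}$ | unconditional |
| Pairwise $\varepsilon$-separated local solutions | $(\varepsilon n)^{\Theta(1/\varepsilon)}$ | unconditional |
| Memory for computing $h(x,y)$ within $\varepsilon$ | $\Theta(\varepsilon^{-1}\log\varepsilon n)$ | unconditional |
| Time for computing $h(x,y)$ within $\varepsilon$ | $(\varepsilon n)^{\Theta(1/\varepsilon)}$ | under the Exponential Time Hypothesis (ETH) |

The last two rows refer to deterministic algorithms. Their upper bounds carry, respectively, an additional logarithmic term and polynomial factor in the input length. Their lower bounds hold infinitely often along the sequences specified in Theorem 11, which range from constant $\varepsilon$ to $\varepsilon=\Theta(1/n)$.

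It is known that (1.1) can have exponentially many strict local solutions [8], and that its optimal value can be approximated on a rational grid [7]. Our upper bounds extend the latter fact from points to paths.

The lower bounds are related to reconfiguration of cliques by exchanging one node at a time. That problem is PSPACE-complete [16], [19], and XL-complete with the clique size $k$ as parameter [4]. It may take $n^{\Omega(k)}$ exchanges [9]. These results tolerate the loss of one node only, which corresponds to $\varepsilon$ of order $1/k^2$. To reach $\varepsilon$ of order $1/k$, one must tolerate the loss of a constant fraction of the clique.

PSPACE-hardness with such a tolerance follows from the work of Hirahara and Ohsaka [17] and of Karthik and Manurangsi [20], which is closest to ours. Both apply a probabilistically checkable proof to entire configurations. No such proofs of linear length with a constant number of queries are known, so this does not give the right exponent. For the optimal value of (1.1), a time bound with the right exponent is, to our knowledge, available only under the stronger hypothesis Gap-ETH [11].

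Our main construction simulates $N$ bits of memory by a graph with $O(N)$ nodes, and it tolerates the loss of any fixed fraction (less than one) of the clique. The point is that the long memory is never read. It is only shifted by known codewords and compared with a second register. A probabilistically checkable proof is then needed only for words whose length is a small power of $N$.

Section 2 contains the upper bounds. Section 3 turns a computation into local tests, and Section 4 turns the tests into a graph. Section 5 returns to (1.1).

## 2. Escaping along a Grid

Let $\Delta^n_k=\{z\in\Delta^n: kz\in\mathbb Z^n\}$. This grid has $M=\binom{n+k-1}{k}$ points. We first round a point while watching two linear functions, by iterated rounding in the manner of [1].

LEMMA 1. *For $x\in\Delta^n$ and $u,v\in[0,1]^n$ there is a $z\in\Delta^n_k$ with*

$$f(z)\ge f(x)-\tfrac7k,\qquad u'z\ge u'x-\tfrac2k,\qquad v'z\ge v'x-\tfrac2k .$$

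*Proof.* Let $\{t\}$ be the fractional part of $t$, and put

$$\Phi(w)=w'Aw-4\sum_i\{w_i\}(1-\{w_i\}).$$

Start at $w=kx$, where $\Phi(w)\ge k^2f(x)-4k$.

If four co-ordinates of $w$ are fractional, choose $d\ne o$ supported on them with $e'd=u'd=v'd=0$. Consider the segment through $w$ in direction $d$ on which these co-ordinates stay in their closed unit intervals. Since $|d'Ad|\le\|d\|_1^2\le4\,d'd$, the function $\Phi$ is convex on this segment. Move to an endpoint where $\Phi$ is not smaller. This makes a further co-ordinate integral.

We end at a point $w$ with at most three fractional co-ordinates, with unchanged values of $e'w$, $u'w$ and $v'w$, and with $f(w/k)\ge f(x)-4/k$. Round these co-ordinates up or down, preserving their sum, and divide by $k$. This moves a mass of at most $3/(2k)$. The linear functions therefore change by at most $3/(2k)$, and $f$ changes by at most $3/k$. □

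THEOREM 2. *Let $A$ have entries in $[0,1]$, and let $k\ge1$.*

*(a) Any $x,y\in\Delta^n$ are joined by a polygon with at most $M+1$ segments and height at least $h(x,y)-7/k$.*

*(b) A set of pairwise $7/k$-separated points has at most $M$ elements.*

*(c) Let $A,x,y$ be rational, given with a common denominator by $I$ bits. Then $h(x,y)$ can be computed within $8/k$ in time $M^2(kI)^{O(1)}$. It can also be computed within $8/k$ using $O(k\log(2+n/k)+\log I)$ bits of memory.*

*Proof.* On the segment from $z$ to $\tilde z$, every value of $f$ is a convex combination of

$$f(z),\qquad z'A\tilde z,\qquad f(\tilde z).\tag{2.1}$$

(a) Let $c<h(x,y)$. By uniform continuity there are points $x=x_0,\dots,x_s=y$ with $f(x_t)\ge c$ and $x_t'Ax_{t+1}\ge c$ throughout. Put $z_0=x$ and $z_s=y$. For $t=1,\dots,s-1$, obtain $z_t$ from $x_t$ by Lemma 1 with $u=Az_{t-1}$ and $v=Ax_{t+1}$. Then

$$z_t'Ax_{t+1}\ge c-\tfrac2k,\qquad z_{t-1}'Az_t\ge z_{t-1}'Ax_t-\tfrac2k\ge c-\tfrac4k .$$

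Hence all numbers (2.1) for consecutive points are at least $c-7/k$. Cut out loops, so that no grid point is repeated. There are finitely many such polygons, so we may let $c$ tend to $h(x,y)$.

(b) With $u=Ax$, Lemma 1 joins $x$ to a grid point by a segment of height at least $f(x)-7/k$. Two separated points cannot be joined to the same grid point.

(c) Assume $x\ne y$. For $c\in\{0,\frac1k,\dots,1\}$, call two points of $\Delta^n_k\cup\{x,y\}$ adjacent if all numbers (2.1) are at least $c$. By the proof of (a), the largest $c$ for which $x$ and $y$ are connected lies between $h(x,y)-8/k$ and $h(x,y)$. Graph search gives the time bound.

A grid point is a sorted list of $k$ indices, and coding successive differences takes $O(k\log(2+n/k))$ bits. Adjacency requires only sums and products of integers, which take logarithmic space. Since undirected connectivity is decidable in logarithmic space [22], the memory bound follows. □

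For $0<\varepsilon\le1$ and $k=\lceil8/\varepsilon\rceil$ we have $M=(2+\varepsilon n)^{O(1/\varepsilon)}$. This gives all upper bounds stated in the introduction.

## 3. From Computations to Local Tests of Linear Total Size

Let $\mathbb F$ be the field with two elements. A *program of width $N$* has control states named by $O(\log N)$ bits, and constants $w_1,\dots,w_J\in\mathbb F^N$ with $J\le\log_2N$. Its *configurations* are the pairs $(p,X)$ of a state and a vector $X\in\mathbb F^N$. There are two kinds of rules.

- An *update* $(p,q,v)$, where $v$ is $o$, some $e_i$ or some $w_j$, joins every $(p,X)$ to $(q,X+v)$.
- A *test* $(p,q,i,a)$ joins $(p,X)$ to $(q,X)$ whenever $X_i=a$.

The names of the rules are recognized by a given circuit of size $(\log N)^{O(1)}$. The configuration graph is undirected, and dist denotes distance in it. Implied constants below may depend on the constants in this definition.

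LEMMA 3. *Fix a deterministic Turing machine $\mathcal M$ with a read-only binary input and one binary work tape. Suppose that on an input $\omega$ of length at most $N\lfloor\log_2N\rfloor$ it halts after $T$ steps, using at most $N$ cells. Then there is a program of width $2N$ with distinct configurations $\kappa_{\rm in}$ and $\kappa_{\rm acc}$ which are connected if and only if $\mathcal M$ accepts $\omega$. In that case $\operatorname{dist}(\kappa_{\rm in},\kappa_{\rm acc})\ge T$.*

*Proof.* The control state contains the machine state and the head positions. The first half of $X$ is the work tape. Cut $\omega$ into pages of $N$ bits, and let $w_j$ carry the $j$-th page in its second half.

An input bit is read by adding its page, testing one co-ordinate, and adding the page again. A work cell is read by a test and changed by an update. After acceptance the program erases the tape and enters one final state. Thus $X=o$ in both $\kappa_{\rm in}$ and $\kappa_{\rm acc}$.

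Orient the edges in the direction of the computation. Every configuration has at most one successor, and $\kappa_{\rm acc}$ has none. Hence the property of leading to $\kappa_{\rm acc}$ is shared by both ends of an edge, and the number of remaining steps changes by one along it. □

Next we remove all access to single bits. Instead of reading the memory, we build a copy which has the claimed bit and compare the two. Deferred checks of this kind are familiar from off-line memory checking [3].

The *blind system* has configurations $(s,X,Y)$ with $X,Y\in\mathbb F^N$. A state $s$ may impose a condition on $(X,Y)$.

- Every program state imposes $Y=o$. An update becomes an edge which adds $v$ to $X$.
- A test $(p,q,i,a)$ becomes a path $p,r_1,r_2,r_3,q$ through three new states. Its first and last edges add $ae_i$ to $Y$, and its middle edges change nothing.
- The state $r_2$ imposes $X=Y$. The states $r_1$ and $r_3$ impose nothing. For each $j\ne i$ they carry a loop which adds $e_j$ to $Y$.
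- Every state carries a loop which changes nothing.

LEMMA 4. *Blind configurations $(p,X,o)$ and $(q,\tilde X,o)$ with program states $p,q$ are connected if and only if $(p,X)$ and $(q,\tilde X)$ are. Their distance is at least $\operatorname{dist}((p,X),(q,\tilde X))$.*

*Proof.* Once a walk has entered the path of a test, from either end, it has $Y_i=a$ and leaves $X$ unchanged until it exits. To reach the other end it must visit $r_2$, which forces $X_i=a$. Conversely, if $X_i=a$, the loops at $r_1$ can turn $Y$ into $X$, and those at $r_3$ can turn it back into $ae_i$. □

We use two published constructions.

**(E)** *Lossless expanders* [10]. There are constants $D\ge2$ and $\gamma_0\in(0,1)$ such that, for every power of two $L\ge 2$, one can construct in polynomial time a bipartite multigraph with $L$ left nodes of degree $D$ and $L/2$ right nodes. In it, any $j\le\gamma_0L$ left nodes have at least $\frac34Dj$ neighbours.

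**(P)** *Assignment testers* [2], [12]. There are a constant $\theta>0$ and a polynomial-time algorithm which converts a satisfiable Boolean circuit into a list of constraints. Each constraint involves a bounded number of input and auxiliary bits. Every accepted input extends to an assignment satisfying the list. An assignment whose input part has relative Hamming distance at least $\alpha$ from every accepted input violates at least a fraction $\theta\alpha$ of the list.

Split the right nodes in (E) into pieces of degree at most $4D$. This leaves at most $3L/4$ pieces, which we use as parity checks for a code of length $L$. Choose linearly independent codewords $g_1,\dots,g_{L/4}$.

A set of $j\le\gamma_0L$ left nodes has at least $Dj/2$ neighbours which it meets in exactly one edge, also after splitting. Hence a word with $j\le\gamma_0L$ non-zero entries violates at least $j$ checks, as in [23].

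The $m$-fold tensor code consists of the arrays indexed by $\{1,\dots,L\}^m$ whose axis-parallel lines satisfy all checks. It contains the linearly independent arrays $g_{j_1}\otimes\dots\otimes g_{j_m}$. The following is a simple relative of the robustness results in [13].

LEMMA 5. *Put $\gamma=\gamma_0^m$. If an array differs from a word of the tensor code in $j\le\gamma L^m$ positions, then it violates at least $j/c_m$ checks, where $c_m\ge1$ does not depend on $L$. In particular, distinct codewords have relative distance greater than $\gamma$.*

*Proof.* Subtract the codeword, and let $V$ be the number of violated checks. For $m=1$ take $c_1=1$.

For $m>1$, cut the array into $L$ slices along the last axis. Call a slice light if its relative weight is at most $\gamma_0^{m-1}$. At most $\gamma_0L$ slices are not light. By induction, the light slices contain at most $c_{m-1}V$ non-zero entries in total.

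Erase these entries. Now at most $(1+Dc_{m-1})V$ checks along the last axis are violated, and every line in that direction has weight at most $\gamma_0L$. Hence at most $(1+Dc_{m-1})V$ non-zero entries remain. We may take $c_m=1+(D+1)c_{m-1}$. □

A *test system* consists of a bounded number of lists. Each list has $O(N)$ constraints, each on a bounded number of bits. Given $\delta>0$, an assignment *passes* the system if it violates at most a fraction $\delta$ of each list. The distance of two triples of words is the largest of their three relative Hamming distances.

THEOREM 6. *There are constants $0<\delta\le\rho$ and an encoding $\operatorname{enc}$ of blind configurations by triples of words of length $O(N)$ with the following property. Let $W_0,W_1$ be two sets of variables for such a triple. Then there are test systems $\mathcal H_t$ on $W_t$, for $t=0,1$, and a test system $\mathcal T\supset\mathcal H_0\cup\mathcal H_1$ with further variables, such that:*

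*(i) Every encoding satisfies $\mathcal H_t$. If $\kappa_0,\kappa_1$ are equal or adjacent, then $W_0=\operatorname{enc}\kappa_0$, $W_1=\operatorname{enc}\kappa_1$ extends to an assignment satisfying $\mathcal T$.*

*(ii) Distinct configurations have encodings at distance greater than $3\rho$. If $W_t$ passes $\mathcal H_t$ and is within $3\rho$ of $\operatorname{enc}\kappa$, then it is within $\rho$ of $\operatorname{enc}\kappa$.*

*(iii) If an assignment passes $\mathcal T$ and $W_t$ is within $\rho$ of $\operatorname{enc}\kappa$, then $W_{1-t}$ is within $\rho$ of the encoding of a configuration equal or adjacent to $\kappa$.*

*With read-only access to the program, and to $\kappa$ where needed, the constraints and the bits of $\operatorname{enc}\kappa$ are computable in polynomial time and space $O(\sqrt N)$.*

*Proof.* The constant $m\ge2$ will be fixed below. Let $L$ be the least power of two such that $(L/4)^m\ge N$ and $L/4$ bits suffice to name a blind state. Then $L=O(N^{1/m})$.

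Encode states injectively by codewords $c(s)$ of length $L$, using $g_1,\dots,g_{L/4}$. Let $E$ be the linear map which sends $e_1,\dots,e_N$ to the first $N$ products $g_{j_1}\otimes\dots\otimes g_{j_m}$. Put

$$\operatorname{enc}(s,X,Y)=(c(s),EX,EY),\qquad W_t=(\hat c_t,\hat X_t,\hat Y_t).$$

For each of its three words, $\mathcal H_t$ has the list of parity checks. It also has a list of always satisfied constraints, one for each variable of the word. The latter lists are used in Section 4.

*Describing the added vector.* For every vector $v$ added along an edge, we describe $Ev$ by $m$ words $u_1,\dots,u_m$ of length $L$. If $v$ is $o$ or a unit vector, then at every position $\xi$,

$$(Ev)(\xi)=u_1(\xi_1)\cdots u_m(\xi_m),\tag{3.1}$$

where each $u_\mu$ is zero or one of the $g_j$.

The constants $w_j$ need a second formula. Since $m\log_2L\ge J$, we can arrange them in $m$ groups of $\log_2L$, padding with zero vectors. Identify $\{1,\dots,L\}$ with $\mathbb F^{\log_2L}$. Let $\pi_\mu(\xi)$ be the vector of the bits $(Ew_j)(\xi)$, with $w_j$ in group $\mu$.

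Along each level set of $\pi_\mu$, let $\sigma_\mu(\xi)$ run cyclically through all $L$ values, and put $\tau_\mu=\sigma_\mu+\pi_\mu$. There are at most $L$ level sets. Hence each of $\sigma_\mu,\tau_\mu$ takes every value at most $L^{m-1}+L\le2L^{m-1}$ times.

If $v$ is the $j$-th constant of group $\mu$, let $u_\mu$ be the $j$-th co-ordinate function on $\mathbb F^{\log_2L}$, and let the other words be zero. Then

$$(Ev)(\xi)=\sum_{\mu=1}^m\big[u_\mu(\sigma_\mu(\xi))+u_\mu(\tau_\mu(\xi))\big].\tag{3.2}$$

Changing a fraction $\rho$ of each $u_\mu$ changes the right-hand side of (3.1) or (3.2) in at most a fraction $4m\rho$ of the positions.

*The system $\mathcal T$.* An edge between blind states $s_0,s_1$, in either orientation, is described by $c(s_0)$, $c(s_1)$, the words $u_\mu$, and six flag bits. The flags specify the formula to be used, the register to be changed, and the conditions imposed by the two states.

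Repeat each flag $L$ times. The resulting descriptions have length $(m+8)L$ and are recognized by a circuit of size $O(L^3)$, which does not depend on the values of the constants $w_j$. Apply (P) to this circuit. In the resulting list, use $\hat c_0,\hat c_1$ for the first two input words, and one variable for all copies of a flag.

The code and this list are constructed in time $O(L^{a})$, with an exponent $a$ independent of $m$. We take $a$ to be a positive integer and fix $m=2a$. The time, and thus the space and the length of the list, are then $O(\sqrt N)$.

One more list has a constraint for each position $\xi$. Let $V(\xi)$ be the right-hand side of (3.1) or (3.2), as chosen by the flags. The constraint requires the following at $\xi$:

- the two copies of the changed register differ by $V(\xi)$;
- the two copies of the other register agree;
- for $t=0,1$, the flagged condition $\hat Y_t(\xi)=0$ or $\hat X_t(\xi)=\hat Y_t(\xi)$, if any, holds.

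These two lists, together with $\mathcal H_0\cup\mathcal H_1$, form $\mathcal T$. Beyond the objects already stored, computing them needs only a bounded number of counters. Property (i) holds by construction.

*Soundness.* Put $\rho=\gamma/(4m+2)$, and choose $\delta>0$ with

$$mc_m\delta\le\rho,\qquad \delta<\theta\rho/(m+8).$$

The tensor code has at most $mL^m$ checks, so (ii) follows from Lemma 5. Its case $m=1$ applies to the word $\hat c_t$.

For (iii), let $\kappa=(s,X,Y)$. By (P), the circuit input differs from the description of some edge in fewer than $\rho L$ positions. Thus all flags are correct, and each of the words $\hat c_0,\hat c_1,u_\mu$ is within $\rho$ of its correct value. Since $2\rho\le\gamma$, end $t$ of this edge is $s$.

Let $\tilde X,\tilde Y$ result from applying the edge to $X,Y$. By the last list, $\hat X_{1-t}$ and $\hat Y_{1-t}$ are within $\rho+4m\rho+\delta\le\gamma$ of $E\tilde X$ and $E\tilde Y$. They pass their parity checks, so Lemma 5 improves these distances to $\rho$.

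Finally, if the other state imposes an equation, then the codewords of its two sides are within $2\rho+\delta\le\gamma$ of each other. They are therefore equal. So we have arrived at a configuration equal or adjacent to $\kappa$. □

## 4. Local Tests Yield Rigid Chains of Cliques; The Graph

A *swap* replaces one node of a clique so that the result is again a clique. An *$r$-chain with $s$ steps* is a sequence of cliques $Q_0,\dots,Q_s$, each with at least $r$ nodes, such that every $Q_j\cup Q_{j+1}$ is a clique. A single step may thus exchange many nodes.

The use of two copies of a configuration, held in turn, follows [17], [20]. Taking local satisfying assignments as nodes is the usual passage from constraints to cliques.

THEOREM 7. *Fix $\eta\in(0,1]$. For a program of width $N$ and $2\le k\le N$, there is a $k$-partite graph $\mathcal G$ with at most $k\,2^{O(N/k)}$ nodes, and a $k$-clique $K(\kappa)$ for each configuration $\kappa$ of the program, such that:*

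*(a) If $\kappa$ and $\tilde\kappa$ are connected, then swaps lead from $K(\kappa)$ to $K(\tilde\kappa)$.*

*(b) If an $\eta k$-chain with $s$ steps leads from a subset of $K(\kappa)$ to a subset of $K(\tilde\kappa)$, then $\operatorname{dist}(\kappa,\tilde\kappa)\le s$.*

*(c) With read-only access to the program and to $\kappa$, nodes, edges and membership in $K(\kappa)$ are recognizable in time polynomial in $N$ and space $O(N/k+\sqrt N)$.*

*The implied constants do not depend on $N$ or $k$. In particular, $k=N$ gives a graph with $O(N)$ nodes.*

*Proof.* Take the systems of Theorem 6, and put $g=\lceil\sqrt k\rceil^2\le4k$. We distribute each list over $g$ groups. To do so, cut $[0,1]$ into equal intervals in two ways, once for the groups and once for the constraints of the list. A constraint belongs to every group whose interval overlaps its own. A group receives $O(N/k)$ constraints. Any $(1-\delta)g$ groups together contain at least a fraction $1-\delta$ of every list.

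Place the Gabber–Galil expander [14] on the groups. It is given by a bounded number of explicit affine maps modulo $\sqrt g$, including the identity. Every set of $j$ groups has at least $(1+c(1-j/g))j$ images under these maps, for an absolute constant $c>0$. Consequently there is a constant $R$ such that any $\eta g/4$ groups reach at least $(1-\delta)g$ groups in $R$ steps.

For $b=1,\dots,k$, let *block $b$* consist of the constraints in the groups reached from group $b$ in $R$ steps. A block has $O(N/k)$ constraints, and

$$\text{any }\eta k\text{ blocks contain at least a fraction }1-\delta\text{ of every list.}\tag{4.1}$$

A node of $\mathcal G$ consists of a block, a *mode* $\mathcal H_0$, $\mathcal T$ or $\mathcal H_1$, and a satisfying assignment for those constraints of the mode which lie in the block. Only the variables of these constraints are recorded. Two nodes are adjacent if

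- their blocks are different,
- their modes are not $\mathcal H_0$ and $\mathcal H_1$, and
- their assignments agree on all common variables.

The size bound and (c) follow. For a blind configuration $\kappa$, let $K_t(\kappa)$ be the clique in mode $\mathcal H_t$ given by $W_t=\operatorname{enc}\kappa$. We identify $(p,X)$ with $(p,X,o)$ and put $K=K_0$.

(a) Let $\kappa,\tilde\kappa$ be equal or adjacent blind configurations. By Theorem 6(i), some assignment with $W_t=\operatorname{enc}\kappa$ and $W_{1-t}=\operatorname{enc}\tilde\kappa$ satisfies $\mathcal T$. Using its restrictions, switch the blocks one by one from $\mathcal H_t$ to $\mathcal T$, and then one by one to $\mathcal H_{1-t}$. These swaps lead from $K_t(\kappa)$ to $K_{1-t}(\tilde\kappa)$. Now apply Lemma 4.

(b) Call $t$ *live* for a clique if the clique has no node of mode $\mathcal H_{1-t}$. Every clique has a live index.

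The nodes of $Q_j$ define a consistent partial assignment, which we extend by zeros. By (4.1), this assignment passes $\mathcal H_t$ whenever $t$ is live. In that case the lists of always satisfied constraints ensure that all but a fraction $\delta$ of each word of $W_t$ is actually recorded. If both indices are live, then all nodes have mode $\mathcal T$, and the assignment passes $\mathcal T$.

We construct blind configurations $\kappa_0=\kappa,\kappa_1,\dots,\kappa_s$, consecutive ones being equal or adjacent, and indices $t_j$ live for $Q_j$, such that

$$\text{under the assignment of }Q_j,\quad W_{t_j}\text{ is within }\rho\text{ of }\operatorname{enc}\kappa_j .\tag{4.2}$$

For $j=0$ this holds with $t_0=0$. Given (4.2), choose $t=t_{j+1}$ live for the clique $Q_j\cup Q_{j+1}$. If $t=t_j$, put $\kappa_{j+1}=\kappa_j$. Otherwise both indices are live for $Q_j$, and Theorem 6(iii) supplies $\kappa_{j+1}$.

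In either case $W_t$ is within $\rho$ of $\operatorname{enc}\kappa_{j+1}$ under the assignment of $Q_j$. The cliques $Q_j$ and $Q_{j+1}$ agree on all variables recorded by both, so their values of $W_t$ are within $2\delta\le2\rho$ of each other. Theorem 6(ii) now gives (4.2) for $j+1$.

Finally, $Q_s$ is a non-empty subset of $K_0(\tilde\kappa)$. Hence $t_s=0$, and $W_0$ is within $\delta$ of $\operatorname{enc}\tilde\kappa$. Theorem 6(ii) yields $\kappa_s=\tilde\kappa$, and Lemma 4 completes the proof. □

Suppose that a search moves from clique to clique and retains at least $\eta k$ nodes in each round. The retained sets form an $\eta k$-chain. Part (b) therefore bounds the number of rounds from below, however the new nodes are found.

## 5. Application: Escape Paths in the Search for a Maximum Clique

For a graph with adjacency matrix $A_{\mathcal G}$, let $A$ be $A_{\mathcal G}$ with all diagonal entries replaced by $\frac12$, as in [5], [6]. Denote by $b_S$ the uniform distribution on a set $S$ of nodes. For a clique $S$ we have $f(b_S)=1-1/(2\#S)$. If $S$ is maximal, then $b_S$ is a strict local solution of (1.1) [5].

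Put $B=ee'-A_{\mathcal G}$. Its entry $B_{ij}$ is $1$ if $i$ and $j$ are equal or non-adjacent, in which case we say that they *conflict*, and $0$ otherwise. On the simplex,

$$1-f(z)=z'Bz-\tfrac12z'z\ \ge\ \tfrac12z'Bz .\tag{5.1}$$

By the Motzkin–Straus theorem [21], $z'Bz\ge1/k$ if the support of $z$ contains no clique with more than $k$ nodes.

Let $x_0,\dots,x_s$ be the corners of a polygon of height at least $1-\lambda/k$. Applying (5.1) to its corners and to the midpoints of its segments gives

$$x_t'Bx_t\le\beta,\qquad x_t'Bx_{t+1}\le\beta,\qquad\text{where }\beta=4\lambda/k .\tag{5.2}$$

LEMMA 8. *Let $k\ge288\lambda$, and let $x_0,\dots,x_s\in\Delta^n$ satisfy (5.2). Then there is a $k/(1152\lambda)$-chain $Q_0,\dots,Q_s$ with each $Q_t$ contained in the support of $x_t$.*

*Proof.* Put $r=\lfloor1/(72\beta)\rfloor\ge1/(144\beta)$. For $t=0,1,\dots,s$ in turn, draw $r$ independent nodes from the distribution $x_t$. Let $z_t$ be their empirical distribution. We require that

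1. at most $4r^2\beta$ ordered pairs of different draws conflict;
2. $z_t'Bx_{t+1}\le4\beta$, if $t<s$;
3. $z_{t-1}'Bz_t\le16\beta$, if $t>0$.

By Markov's inequality, each requirement fails with probability at most $1/4$. For the third we use the second at stage $t-1$. So we can fix an outcome which meets all three.

Delete from the $t$-th sample every draw which conflicts with another draw in this sample or in a neighbouring one. At most $36r^2\beta\le r/2$ draws are deleted. Those remaining are distinct nodes, and they form the required clique $Q_t$. □

THEOREM 9. *Fix $\lambda\ge1$ and a machine $\mathcal M$. There is a constant $C$ such that, for $1152\lambda<k\le N$ and $\omega,T$ as in Lemma 3, one can construct a graph of order at most $k\,2^{CN/k}$ with maximal cliques $S$ and $U$, of sizes $k$ and $2k$, for which the following holds.*

*(a) If $\mathcal M$ accepts $\omega$, then a polygon of height $1-1/(2k-2)$ joins $b_S$ to $b_U$. Every polygonal escape from $b_S$ of height at least $1-\lambda/k$ has at least $T-1$ segments.*

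*(b) If $\mathcal M$ rejects $\omega$, then every escape from $b_S$ has height at most $1-\lambda/k$.*

*The graph is computable as in Theorem 7(c), and isolated nodes may be added to it.*

*Proof.* Apply Lemma 3, and then Theorem 7 with $\eta=1/(1152\lambda)$. Put $S=K(\kappa_{\rm in})$. Add $k$ new nodes which are adjacent to each other and to the nodes of $K(\kappa_{\rm acc})$, and to nothing else. Let $U$ consist of $K(\kappa_{\rm acc})$ and the new nodes. Theorem 7(b) with $s=0$ gives $S\ne K(\kappa_{\rm acc})$, so both $S$ and $U$ are maximal.

A swap from $P$ to $\tilde P$ gives the polygon $b_P,\ b_{P\cap\tilde P},\ b_{\tilde P}$. Since $f$ is concave on the face of a clique, this polygon has height $1-1/(2k-2)$. Together with a last segment to $b_U$, Theorem 7(a) proves the first claim in (a).

Next we locate the improving points. Write a point of the simplex as $x=(1-\alpha)z+\alpha u$, where $u$ is a distribution on the new nodes and $z$ is one on the others. Let $\mu$ be the mass of $z$ outside $K(\kappa_{\rm acc})$. By (5.1) and the Motzkin–Straus theorem,

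$$1-f(x)\ \ge\ \frac{(1-\alpha)^2+\alpha^2}{2k}+2\alpha(1-\alpha)\mu .$$

Thus $f(x)>f(b_S)$ implies $\mu<1/(2k)$, and hence $x'Bb_U\le1/k$.

Now take a polygonal escape from $b_S$ with $s$ segments and height at least $1-\lambda/k$. By what we have just shown, its corners followed by $b_U$ satisfy (5.2). Lemma 8 gives an $\eta k$-chain $Q_0,\dots,Q_{s+1}$ from a subset of $S$ to a subset of $U$. It contains no isolated node, because $\eta k>1$.

Let $j$ be the first index with $Q_j\subset U$. Any clique containing a new node lies in $U$, so $Q_0,\dots,Q_{j-1}$ contain none. Neither does $Q_j$. For $j=0$ this is clear, and for $j>0$ a new node in $Q_j$ would force $Q_{j-1}\cup Q_j\subset U$. So the chain up to $Q_j$ lies in $\mathcal G$ and ends in $K(\kappa_{\rm acc})$. Theorem 7(b) yields

$$\operatorname{dist}(\kappa_{\rm in},\kappa_{\rm acc})\le s+1 .$$

By Lemma 3, $\mathcal M$ accepts and $s\ge T-1$. This proves (a). It also proves (b), since a path of height greater than $1-\lambda/k$ can be replaced by a polygon with the same ends and the same property. □

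We can now match Theorem 2.

THEOREM 10. *There are absolute constants $c,\varepsilon_0,C_0>0$ such that the following holds for all $0<\varepsilon\le\varepsilon_0$ and $n\ge C_0/\varepsilon$.*

*(a) For some graph of order $n$, problem (1.1) has a strict local solution which admits an escape of loss at most $\varepsilon^2$, while every polygonal escape of loss at most $2\varepsilon$ has at least $(\varepsilon n)^{c/\varepsilon}$ segments.*

*(b) For some graph of order $n$, problem (1.1) has at least $(\varepsilon n)^{c/\varepsilon}$ pairwise $\varepsilon$-separated strict local solutions.*

*Proof.* Take $\lambda=4$, and let $C$ be large enough that both graphs below have order at most $k\,2^{CN/k}$. Put

$$k=\lfloor1/\varepsilon\rfloor,\qquad N=\Big\lfloor\frac kC\log_2\frac nk\Big\rfloor .$$

For suitable $\varepsilon_0$ and $C_0$ we have $1152\lambda<k\le N$ and $2^N\ge(\varepsilon n)^{1/(4C\varepsilon)}$. Both graphs are padded to order $n$ by isolated nodes.

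(a) Let $\mathcal M$, on an input of length $N$, run through all values of an $N$-bit counter and then accept. It takes $T>2^N$ steps. Theorem 9 gives an escape of loss $1/(2k(k-1))\le\varepsilon^2$. An escape of loss at most $2\varepsilon$ has height at least $1-4/k$. If polygonal, it therefore has at least $2^N$ segments.

(b) Apply Theorem 7, with $\eta=1/(1152\lambda)$, to the program of width $N$ with one state and no rules. The $2^N$ cliques $K(\kappa)$ are maximum cliques, so their barycentres are strict local solutions. By (5.2), Lemma 8 and Theorem 7(b), no polygon of height at least $1-4/k$ joins two of them. Hence for any two of them $h\le1-4/k<1-1/(2k)-\varepsilon$. □

For the last result, an algorithm is a deterministic Turing machine with read-only input, and its memory is the number of cells used on one binary work tape. ETH asserts that, for some $c_0>0$, satisfiability of 3-CNF formulas in $\nu$ variables cannot be decided in time $O(2^{c_0\nu})$. By [18] one may restrict this assertion to formulas with $O(\nu)$ clauses.

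Consider the following task. Given a graph, an integer $k$ and maximal cliques $S,U$, distinguish

$$h(b_S,b_U)\ge1-\tfrac1k\qquad\text{from}\qquad h(b_S,b_U)\le1-\tfrac4k .\tag{5.3}$$

Computing $h$ within $\varepsilon=1/k$ solves this task.

THEOREM 11. *There are absolute constants $c,C,k_0>0$ with the following properties. Let $k=k(N)$ be computable in space $O(\log N)$, with $k_0\le k\le N$ for all $N\ge k_0$. Restrict (5.3) to these values of $k$ and to graphs of order $n=k\,2^{\lceil CN/k\rceil}$.*

*(a) Every algorithm for this task uses at least $ck\log_2(n/k)$ cells on infinitely many instances.*

*(b) Under ETH, no algorithm solves it in time $O((n/k)^{ck})$.*

*(c) For $k(N)=N$, so that $\varepsilon=\Theta(1/n)$, the task is PSPACE-hard and solvable in polynomial space.*

*Proof.* We use Theorem 9 with $\lambda=4$ for three fixed machines, with a common constant $C$, and pad the graphs to order $n$. Acceptance gives the first case of (5.3), and rejection gives the second. Note that $k\log_2(n/k)\le(C+1)N$.

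(a) The usual diagonalization gives a language, decidable in space $O(\nu)$ on inputs of length $\nu$, for which every algorithm uses more than $\nu$ cells on infinitely many inputs. One can take the padded descriptions of machines which reject that very input within $\nu$ cells. Let $\mathcal M$ decide this language, and let $N$ be a suitable constant multiple of $\nu$.

Suppose that (5.3) is solved with fewer than $ck\log_2(n/k)$ cells on all but finitely many instances. Run this algorithm on the graph of Theorem 9, recomputing each bit of its input when it is needed. The language is then decided in space

$$O\big(cN+N/k_0+\sqrt N\big),$$

with an absolute implied constant. For small $c$, large $k_0$ and all large $\nu$, this is less than $\nu$, a contradiction.

(b) A formula with $\nu$ variables and $O(\nu)$ clauses has length $O(\nu\log\nu)$, and exhaustive search decides it in space $O(\nu)$. So Theorem 9 applies with $N=O(\nu)$. Writing down the graph takes time $2^{O(N/k_0)}N^{O(1)}$, and the assumed algorithm takes time $O(2^{c(C+1)N})$. For small $c$ and large $k_0$ this contradicts ETH.

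(c) Let $\mathcal M$ evaluate quantified Boolean formulas in linear space. The graph has $O(N)$ nodes and is constructed in polynomial time, which proves hardness. Theorem 2(c), applied with grid denominator $8k$, solves the task in polynomial space. □

The scope of these results should be kept in mind. The constants in the lower bounds are very small, and we have not determined the sharp ones. Theorem 10(b) counts separated local solutions; it does not determine the growth rate of the number of all strict local solutions studied in [8]. Finally, the bounds concern paths, and searches which retain a fixed fraction of a clique. They do not restrict a procedure which, like that of [6], may jump to an improving point. In Theorem 9 a global solution is even given with the instance, so the difficulty lies entirely in getting there without a substantial loss.
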